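# PANNING WITHOUT A MAP: THE PRICE OF NOT CALIBRATING POSITION BIAS IS Θ(log(N/k))

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reordering documents across queries lets a language model's position bias help locate the relevant ones. Existing methods first measure the true and false positive rates of the context positions on labeled data. We determine how much this calibration is worth. For $k$ relevant documents among $N$, we give a method that knows nothing about the positions and, on every bias profile, needs only $O(\log(N/k))$ times as many queries as the best calibrated policy. We prove that this factor is unavoidable, even when the distribution of the profile is known. For one relevant document we characterize uncalibrated search up to constants: every policy is matched, on all of its guarantees at once, by a simple elimination scheme called SIEVE. In that setting, giving up either calibration or adaptivity costs a factor $\Theta(\log N)$, and giving up both costs $\Theta(\log^2N)$. Uncalibrated random shuffling costs $\Omega(\sqrt N)$, however its answers are aggregated.

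## 1 INTRODUCTION

A language model reading many documents notices some positions more reliably than others (Liu et al., 2024). Permutation Self-Consistency (PSC) averages this effect away by shuffling (Tang et al., 2024). Byerly & Khashabi (2025) proposed using it instead. Their GOLD PANNING BANDITS model treats each position as a noisy detector and each query as a matching of documents to detectors.

Their algorithm must be given the detectors' error rates. They describe this calibration as critical, since Thompson Sampling, learning the rates online, did no better than shuffling in their experiments. They also list its cost, and the risk that the rates change with the task, as limitations. This raises a basic question: *can position bias be exploited without being known?*

The difficulty is circular. A position's true positive rate shows only when a relevant document occupies it, and those are the documents we are trying to find. Testing every document in every position can be polynomially slower than calibrated search.

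**Our main contribution is to show that the price of not calibrating is $\Theta(\log(N/k))$.** Specifically: **(a)** we give one method that is within this factor of the calibrated optimum on every profile; **(b)** we prove a matching lower bound for all adaptive policies; **(c)** for $k=1$, we characterize every combination of guarantees that a single policy can offer; **(d)** for $k=1$, we determine what calibration and adaptivity are worth, separately and together. The adaptive lower bounds rest on one fact: the evidence about a document in a position can be borderline for at most five scales of signal at a time.

## 2 UNCALIBRATED GOLD PANNING BANDITS

### 2.1 FORMAL PROBLEM DEFINITION

**Documents and detectors.** There are $N$ documents and $N$ positions. A uniformly random set $R$ of $k$ documents is relevant, and the others are *distractors*. A *profile* $\mathbf p$ gives each position $x$ a true positive rate $a_x\in[0,1]$ and a false positive rate $b_x\in[0,1]$. These are arbitrary, and $a_x<b_x$ is allowed.

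**Actions and observations.** Query $t$ places document $i$ in position $\sigma_t(i)$, for a permutation $\sigma_t$. Position $x$ outputs a Bernoulli bit with mean $a_x$ if its occupant is relevant and $b_x$ otherwise. Outputs are conditionally independent.

**Policies.** A policy with budget $T$ knows $N$ and $k$, makes at most $T$ adaptive and possibly randomized queries, and returns a set $\hat R$ of at most $k$ documents. It *solves* $\mathbf p$ if $\mathbb E|\hat R\cap R|\ge 2k/3$.

Put $q=k/N$ and $\lambda=\ln(N/k)$. We assume throughout that $q$ is below a small absolute constant. The letters $c,C$ denote positive absolute constants that may change between uses, and $o(1)$ tends to zero with $q$. Numbers of queries are rounded up.

### 2.2 STRENGTH OF A POSITION

Let $d$ be the Hellinger metric on Bernoulli means:
$$d(p,p')^2=1-\sqrt{pp'}-\sqrt{(1-p)(1-p')}.$$
Define the *strength* of a position, the total strength, and the counts at each level $\ell\ge1$ by
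$$s_x=d(a_x,b_x)^2,\qquad S=\sum_xs_x,\qquad m_\ell(\mathbf p)=\#\{x:s_x\ge4^{-\ell}\}.$$
Balls of $d$ are intervals, and $\mathrm{KL}\ge2d^2$. Chernoff's bound therefore gives, for the mean $\hat p$ of $n$ Bernoulli$(p)$ samples,
$$\Pr\big(d(\hat p,p)\ge r\big)\le2e^{-2nr^2}.\tag{1}$$

### 2.3 THE PRICE OF NOT CALIBRATING

The *calibrated optimum* $T^\star(\mathbf p)$ is the least budget of any policy that solves $\mathbf p$. That policy may be tailored to $\mathbf p$ and may use unlimited computation.

A *method* supplies a policy $\mathcal A_T$ for each budget $T$. It is *uncalibrated* if $\mathcal A_T$ depends only on $N,k,T$. Its *price* is the infimum of all $\rho$ such that $\mathcal A_T$ solves $\mathbf p$ for every $\mathbf p$ and every $T\ge\rho\,T^\star(\mathbf p)$.

## 3 THE SIEVE ALGORITHM

SIEVE searches for document–position *pairs* that behave unusually. It uses two operations.

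**Baselines.** BASELINE$(r)$ draws an odd number, about $C\lambda$, of independent uniform permutations and repeats each $C/r^2$ times. It sets $\beta_x$ to the median of the empirical rates at $x$. Most documents are distractors, so this estimates $b_x$ without labels.

**Measuring a graph.** Take a bipartite graph between documents and positions with maximum degree $W$. By Kőnig's edge-coloring theorem, it splits into $W$ matchings. Extending each to a permutation, we can sample every edge $n$ times in $Wn$ queries. The *score* of edge $(i,x)$ is $d(\hat p_{ix},\beta_x)$, where $\hat p_{ix}$ is the mean of these fresh samples.

---

**Algorithm 1** SIEVE

1. **Input:** integer widths $D_1,\dots,D_h\ge0$.
2. Run BASELINE$(2^{-h}/16)$.
3. **For** each level $\ell$ with $D_\ell>0$:
   - Put $W_0=D=\min(D_\ell,N)$. Label documents and positions by $\mathbb Z_N$, using fresh independent uniform bijections. Join document $v$ to positions $v,\dots,v+D-1$.
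   - **For** $j=1,2,\dots$, while $W_{j-1}>\max(1,D/\lambda)$: sample each edge $Cj^54^\ell$ times and put $W_j=\lceil W_{j-1}/2\rceil$. Keep the $W_j$ highest-scoring edges at each position. Of these, keep the $W_j$ highest-scoring edges at each document.
   - Sample each remaining edge $C\lambda4^\ell$ times. Accept its document if its score is at least $2^{-\ell}/4$.
4. **Output:** the accepted documents, truncated to $k$ if necessary.

---

The widths express a trade-off. A policy can sample many positions briefly, hoping for a rare strong one, or sample a few at length, hoping for a common weak one.

## 4 THEORETICAL ANALYSIS

**Theorem 4.1** (Price of Not Calibrating). *There is an uncalibrated method that solves every profile whenever*
$$T\ge C\,\frac NS\,\log\frac Nk.$$
*Its price is $O(\log(N/k))$, and every uncalibrated method has price $\Omega(\log(N/k))$.*

The proof is in Appendices B–E. The lower bound holds for a policy that knows the distribution from which the profile is drawn, so it covers Thompson Sampling with the correct prior. The upper bound builds on the following guarantee, proved in Appendix A.

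**Theorem 4.2** (Guarantee for SIEVE). *Suppose $\sum_\ell D_\ell\le q^{-4}$. Then SIEVE makes at most*
$$C\Big(4^h\lambda+\sum_{\ell\le h}4^\ell D_\ell\Big)\tag{2}$$
*queries and solves every profile satisfying*
$$\sum_{\ell\le h}D_\ell\,m_\ell(\mathbf p)\ge3N.\tag{3}$$
*For $k=1$, arbitrary widths can be adjusted to give the same cost bound and guarantee.*

For one relevant document, (2) and (3) describe all policies. A *specification* is a nondecreasing sequence $m=(m_\ell)_{\ell\ge1}$ in $\{0,\dots,N\}$. A policy *guarantees* $m$ if it solves every profile with $m_\ell(\mathbf p)\ge m_\ell$ for all $\ell$. In other words, it succeeds whenever enough good positions exist, wherever they are.

**Theorem 4.3** (Every Policy Is Dominated by a Sieve). *Let $k=1$, and take any policy with budget $T$ that guarantees some specification. There are widths $D_1,\dots,D_h$ with*
$$4^h\lambda+\sum_\ell4^\ell D_\ell\le CT$$
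*such that every specification the policy guarantees satisfies $\sum_\ell D_\ell m_\ell\ge3N$. Hence one SIEVE with $O(T)$ queries guarantees all of them.*

The proof is in Appendix F. The theorem reduces questions about arbitrary policies to linear inequalities.

**Corollary 4.4.** *Let $k=1$.*

*(i) The least budget that guarantees $m$ is $\Theta\big(\min_\ell4^\ell(N/m_\ell+\log N)\big)$.*

*(ii) Fix $S>0$, and consider the specifications "$S4^j$ positions have strength at least $4^{-j}$," for those $j\ge1$ with $S4^j\in\{1,\dots,N\}$. A policy with budget $T$ guarantees at most $CTS/N$ of them.*

*(iii) One uncalibrated method solves every profile having $M$ positions of strength at least $s$, for all $M$ and $s$, whenever $T\ge Cs^{-1}\big((N/M)\log^2(4/s)+\log N\big)$.*

*Proof.* For (i), a single level of width $\lceil3N/m_\ell\rceil$ suffices. Conversely, Theorem 4.3 gives an $\ell\le h$ with $4^{-\ell}m_\ell\ge cN/T$. For (ii), each guaranteed $j$ satisfies $S4^j\sum_{\ell\ge j}D_\ell\ge3N$; sum over these $j$. For (iii), take $D_\ell=\lfloor cT/(\ell^24^\ell)\rfloor$ on the levels with $4^\ell\lambda\le cT$. ∎

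Part (iii) identifies a regime where calibration saves only a constant factor. Suppose $M\le N/\log N$ positions have constant strength and the rest are uninformative. Then $O(N/M)$ uncalibrated queries suffice, matching Lemma B.1.

## 5 COMPARISON WITH NON-ADAPTIVE BASELINES

A method is *non-adaptive* if it chooses all permutations before seeing any output. Its final decision rule is unrestricted.

**Theorem 5.1** (Calibration and Adaptivity). *For $k=1$, the best achievable prices are:*

| | Adaptive | Non-adaptive |
|---|---|---|
| **Calibrated** | $1$ | $\Theta(\log N)$ |
| **Uncalibrated** | $\Theta(\log N)$ | $\Theta(\log^2N)$ |

*An uncalibrated method that uses a fresh uniform shuffle for every query has price $\Omega(\sqrt N)$.*

The proof is in Appendix G. These results distinguish two readings of the observation that online learning does no better than shuffling.

Shuffling with *calibrated* Bayesian aggregation succeeds in $O(N\log N/S)$ queries. By Corollary 4.4(ii), a policy that covers order $\log N$ profile shapes of total strength $S$ cannot improve on this. In this sense the observation reflects a real barrier.

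Shuffling with *uncalibrated* aggregation, such as majority vote, can be beaten by a polynomial factor.

## 6 RELATED WORK

**Position bias in LLMs.** The model and the question come from Byerly & Khashabi (2025), who analyze convergence and one-step information gain. Their revised version bounds the number of rounds under an assumption on the evidence the relevant document receives, and simulates calibration errors. The theory in both versions assumes a known profile.

**Search with unknown parameters.** Cohen & Zhao (2015) study active anomaly search with known distributions. Hemo et al. (2020) allow unknown parameters, as the error probability tends to zero. Jamieson et al. (2016) study finding a rare biased coin with unknown bias and frequency. This is the closest precedent for our trade-off, and logarithmic adaptation factors appear in their bounds. Carpentier & Locatelli (2016) prove a logarithmic price for not knowing the difficulty of a best-arm problem. Our setting hides both the documents' states and the detectors' qualities, couples samples through a matching, and compares against a policy that knows every detector.

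**Borrowed techniques.** The halving step adapts median elimination (Even-Dar et al., 2006) to both sides of a bipartite graph. Running several widths follows Hyperband (Li et al., 2018). Learning reliabilities without labels goes back to Dawid & Skene (1979). Lee & Valiant (2021) also obtain adaptive lower bounds by splitting a divergence over independent coins. To our knowledge, the five-scale bound of Lemma D.1 and its consequences are new.

## 7 CONCLUSION

Position bias can be exploited without labeled calibration data. The worst-case cost is a factor $\Theta(\log(N/k))$, which shrinks as relevant documents become more common. For a single relevant document, designing an uncalibrated policy amounts, up to constants, to dividing the budget among scales of signal strength.

## REFERENCES

- Byerly, A., and Khashabi, D. (2025). Gold Panning: Turning positional bias into signal for multi-document LLM reasoning. arXiv:2510.09770. Revised as *Gold Panning: Strategic context shuffling for needle-in-haystack reasoning*.
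- Carpentier, A., and Locatelli, A. (2016). Tight (lower) bounds for the fixed budget best arm identification bandit problem. *COLT*.
- Cohen, K., and Zhao, Q. (2015). Active hypothesis testing for anomaly detection. *IEEE Trans. Inf. Theory*.
- Dawid, A. P., and Skene, A. M. (1979). Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*.
- Even-Dar, E., Mannor, S., and Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*.
- Hemo, B., Gafni, T., Cohen, K., and Zhao, Q. (2020). Searching for anomalies over composite hypotheses. arXiv:1911.05381.
- Jamieson, K., Haas, D., and Recht, B. (2016). The power of adaptivity in identifying statistical alternatives. *NeurIPS*.
- Lee, J. C. H., and Valiant, P. (2021). Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*.
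- Li, L., et al. (2018). Hyperband: A novel bandit-based approach to hyperparameter optimization. *JMLR*.
- Liu, N. F., et al. (2024). Lost in the middle: How language models use long contexts. *TACL*.
- Tang, R., et al. (2024). Found in the middle: Permutation self-consistency improves listwise ranking in large language models. *NAACL*.

## A PROOF OF THEOREM 4.2

**Step 1: Baselines.** Fix $x$. By (1), each block of BASELINE$(r)$ gives a rate within distance $r$ of $b_x$ with probability at least $3/4$, given the past. If more than half the blocks do so, the median does too. Hoeffding's inequality gives
$$\Pr\big(d(\beta_x,b_x)>r\big)\le q^{10}.\tag{4}$$
Call $x$ *accurate* if this failure does not occur.

**Step 2: Cost.** If stage $j$ runs, then $W_{j-1}\le4D2^{-j}$. The halving stages at level $\ell$ therefore cost $O(D4^\ell)$. The final measurement costs $O((\lambda+D)4^\ell)$. Summing over levels and adding the baseline gives (2).

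**Step 3: Distractors.** The *value* of edge $(i,x)$ is the distance from its true mean to $\beta_x$. At level $\ell$, put $r=2^{-\ell}$ and $\tau_j=r/(16j^2)$. An edge is *misread* at stage $j$ if its score and value differ by more than $\tau_j$.

By (1) and the triangle inequality, the constants can be chosen so that this has conditional probability at most $\alpha_j=2^{-j}/500$. Likewise, a final score errs by more than $r/8$ with probability at most $q^{10}$.

A distractor's edge to an accurate position has value at most $r/16$. Each document has at most $q^{-4}$ initial edges, chosen independently of the baselines. A given distractor is therefore accepted with probability at most $2q^6$.

**Step 4: A relevant document starts with a good edge.** Fix $i\in R$. Its neighborhoods at different levels are independent uniform subsets. By (3), except with probability $e^{-3}$, some level $\ell$ gives it a neighbor $x_0$ with $s_{x_0}\ge4^{-\ell}$. Condition on the labels of $i$ and of all positions, and fix such $\ell$ and $x_0$. All neighbors of $i$ are accurate, except with probability $q^6$.

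Let $W_*\ge D/(2\lambda)$ be the final degree bound at this level. Call a position *crowded* if it initially has at least $W_*/4$ relevant neighbors other than $i$. A neighbor of $i$ has at most $Dq$ such neighbors in expectation, so it is crowded with probability at most $8\lambda q$. By Markov's inequality, except with probability $8\lambda q+64\lambda^2q=o(1)$, position $x_0$ is uncrowded and fewer than $W_*/4$ neighbors of $i$ are crowded. Assume these events.

**Step 5: A good edge survives.** We maintain that after stage $j$, document $i$ has an edge to an uncrowded position with value at least
$$v_j=\tfrac{15}{16}r-2\sum_{j'\le j}\tau_{j'}>r/2.$$
For $j=0$, use $(i,x_0)$.

Let $e=(i,x)$ be such an edge before stage $j$. We have $W_{j-1}\le2W_j$. By Markov's inequality, except with probability $17\alpha_j$, edge $e$ is not misread and fewer than $W_j/4$ edges are misread at each of $x$ and $i$.

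On this event, any other edge at $x$ that scores as high as $e$ is misread or belongs to a relevant document. There are fewer than $W_j/2$ of these, so $e$ survives the cut at $x$.

If $e$ is then cut at $i$, the $W_j$ retained edges all score at least $v_{j-1}-\tau_j$. Fewer than $W_j/2$ of them are misread or lead to crowded positions. Any of the others has value at least $v_j$. This proves the invariant.

The surviving edge passes the final test, except with probability $q^{10}$. So $i$ is accepted with probability at least $1-e^{-3}-17/500-o(1)\ge0.9$. If $A$ is the accepted set, then
$$|\hat R\cap R|\ge|A\cap R|-|A\setminus R|.\tag{5}$$
The right side has expectation at least $0.9k-2kq^5>2k/3$.

**Step 6: Arbitrary widths for $k=1$.** Cap each width at $3N$. If $\ell_0=h-\lceil\log_4N\rceil\ge1$, set $D_{\ell_0}=3N$ and set all earlier widths to zero. This preserves (3), because $m_\ell$ is nondecreasing and integer-valued. It adds $O(4^h)$ to the cost and ensures $\sum_\ell D_\ell\le N^4$. ∎

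## B THE CALIBRATED BENCHMARK

Draw a uniform set $R'$ of $k-1$ documents and a uniform $i\notin R'$. Let $P_0$ and $P_i$ be the laws of a policy's run when the relevant set is $R'$ and $R'\cup\{i\}$, respectively. A run includes the policy's random seed. Write $\operatorname{avg}$ for the average over $R'$ and $i$. Then
$$\operatorname{avg}P_0(i\in\hat R)\le\frac k{N-k+1}\le0.1,\qquad\operatorname{avg}P_i(i\in\hat R)=\frac{\mathbb E|\hat R\cap R|}k.$$
Suppose the profile is random, and the policy solves it with probability at least $0.99$. The second average is then at least $0.66$, so Pinsker's and Jensen's inequalities give
$$\operatorname{avg}\mathrm{KL}(P_0\|P_i)\ge\tfrac12.\tag{6}$$

**Lemma B.1.** *Every profile has $T^\star\ge N/(1000S)$. If $S>0$ and every nonzero strength is at least $\lambda S/N$, then $T^\star\le CN/S$.*

*Proof.* The lower bound is a standard Hellinger stopping argument. Let $U_t$ be the square root of the likelihood ratio of $P_i$ to $P_0$ after $t$ queries. Under $P_0$, the process $U_t^2$ is a supermartingale, and $U_t$ has conditional mean $U_{t-1}(1-s_{\sigma_t(i)})$. Stop at time $T$ or on leaving $[0.9,1.1]$, whichever comes first. The stopped value $U$ satisfies
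$$\mathbb E_0(1-U)^2\le2(1-\mathbb E_0U)\le2.2\,\mathbb E_0\sum_ts_{\sigma_t(i)}.$$
So the average probability of leaving is at most $440TS/N$. Changing measure on the runs that stay, a policy that solves the profile satisfies
$$\tfrac13\ge\operatorname{avg}P_i(i\notin\hat R)\ge0.81\,(0.9-440TS/N).$$
This gives the first claim.

For the upper bound, each document independently chooses one position, taking $x$ with probability $s_x/S$. Each position tests its documents in turn, in blocks of $\lceil22/s_x\rceil$ queries. Positions work in parallel, since they have disjoint sets of documents. After each block, reject the document if its running mean is at distance less than $\sqrt{s_x}/2$ from $b_x$. Accept it if it survives $\lceil\lambda\rceil$ blocks.

After $j$ blocks, an estimation error of at least $\sqrt{s_x}/2$ has probability at most $e^{-10j}$. Thus a relevant document is rejected with probability below $0.01$. A distractor uses at most two blocks in expectation and is accepted with probability at most $q^{10}$.

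Given that a document chooses $x$, its own test takes $O(\lambda/s_x)=O(N/S)$ queries. The expected work of the other documents at $x$ is at most
$$\frac{s_x}S\,(2N+k\lceil\lambda\rceil)\,\frac{23}{s_x}=O(N/S).$$
Its test therefore finishes within $CN/S$ queries with probability at least $0.99$. Apply (5). ∎

## C UPPER BOUND IN THEOREM 4.1

Given $u\in(0,1]$, we construct a policy with $O(\lambda/u)$ queries that solves every profile with $S\ge Nu$. Taking $u=C\lambda/T$ gives the stated budget, and Lemma B.1 gives the price.

Call a position *moderate* if $u/2\le s_x<uq^{-3}$, and *strong* if $s_x\ge uq^{-3}$. One of these two classes has total strength at least $Nu/4$. We run a procedure for each class and pool the accepted documents.

For $s_x>0$, let $\ell(x)$ be the least $\ell\ge1$ with $4^{-\ell}\le s_x$. Then $4^{-\ell(x)}\ge s_x/4$.

**Moderate positions.** Run SIEVE on the levels with $u/8\le4^{-\ell}<uq^{-3}$, using
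$$D_\ell=\lceil48\cdot4^{-\ell}/u\rceil.\tag{7}$$
There are $O(\lambda)$ such levels. The widths sum to at most $q^{-4}$, and the cost is $O(\lambda/u)$. Each moderate position has $D_{\ell(x)}\ge12s_x/u$. So (3) holds if the moderate class has total strength at least $Nu/4$.

**Strong positions.** These can be recognized without knowing which documents are relevant. For each $\ell\ge1$ with $E_\ell:=4^{-\ell}/u\ge q^{-3}/4$, draw $\lceil\sqrt{E_\ell}\rceil$ independent uniform permutations. Repeat each $C4^\ell\ln E_\ell$ times. The total cost is
$$O\Big(u^{-1}\sum_\ell E_\ell^{-1/2}\ln E_\ell\Big)=O(1/u).$$
*Flag* $x$ at level $\ell$ if two of its empirical rates at that level are at distance at least $2^{-\ell}/2$. Let $\hat s_x$ be the largest $4^{-\ell}$ at which $x$ is flagged, or zero if there is none. Put $\hat S=\sum_x\hat s_x$.

By (1), all level-$\ell$ rates at $x$ are within $2^{-\ell}/8$ of their means, except with probability $E_\ell^{-2}$. Outside that event, a flag implies $s_x\ge4^{-\ell}/16$. Call $x$ *overrated* if $\hat s_x>16s_x$. Then
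$$\mathbb E\sum_{x\text{ overrated}}\hat s_x\le Nu\sum_\ell E_\ell^{-1}\le6Nuq^3.$$
A strong position sees both kinds of document at level $\ell(x)$ with probability at least $1-q-\exp(-q^{-1/2}/2)$. It is therefore flagged at that level with probability $1-o(1)$.

Suppose the strong class has total strength at least $Nu/4$. By Markov's inequality, with probability $1-o(1)$, we have $\hat S\ge Nu/32$ and overrated positions carry at most $1\%$ of $\hat S$.

If $\hat S<Nu/32$, end this procedure. Otherwise, each document independently chooses one position, taking $x$ with probability $\hat s_x/\hat S$. Run a fresh BASELINE$(\sqrt u/32)$. Then let each position test its documents in turn, for $C\lambda/\hat s_x$ queries each. Accept a document if its score is at least $\sqrt{\hat s_x}/8$.

A document's own test takes $O(\lambda/u)$ queries. The other work at its position has expectation $O(N\lambda/\hat S)=O(\lambda/u)$. We stop at a deadline of order $\lambda/u$, by which its test finishes with probability at least $0.99$.

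Except with probability $2q^{10}$, its baseline error and sampling error are both at most $\sqrt{\hat s_x}/32$. In that case a distractor is rejected, and a relevant document is accepted unless $x$ is overrated.

Whichever class is large, each relevant document is accepted with probability at least $0.9$. Each distractor is accepted with probability at most $2q^6+2q^{10}$. Apply (5). ∎

## D THE FIVE-SCALE LEMMA

Put $\varphi(v)=v-\ln(1+v)$. We use two elementary bounds:
$$\varphi(v)\le v^2\quad(v\ge-\tfrac12),\qquad\varphi(v+w)\le\varphi(v)+w\quad(w\ge0).\tag{8}$$

Let $I_t\in\{0,1\}$ be predictable, and let $n=\sum_{t\le T}I_t$. Let $\xi_t$ be martingale differences, with $\xi_t=0$ if $I_t=0$ and $8/9\le|\xi_t|\le8/7$ otherwise. For $0<\gamma\le1/8$, define
$$\Lambda_t(\gamma)=\prod_{t'\le t}(1+\gamma\xi_{t'}).$$
Call $\gamma$ *borderline* at query $t$ if $e\le\Lambda_{t-1}(\gamma)\le e^2$.

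**Lemma D.1.**

*(a) Among values of $\gamma$ separated by factors of at least two, at most five are borderline at any query.*

*(b) $\mathbb E(\Lambda_T(\gamma)-5)_+\le C\gamma^2\,\mathbb E\#\{t:I_t=1,\ \gamma\text{ is borderline at }t\}$.*

*(c) $\mathbb E(\min(\Lambda_T(\gamma),5)-1)^2\le C\gamma^2\,\mathbb En$.*

*Proof.* (a) Fix a history with $n'$ samples, and let $f(\gamma)$ be the logarithm of the product. Then $f(0)=0$ and $n'/2\le-f''\le2n'$ on $[0,1/8]$.

Suppose at least three values are borderline, and let $\gamma_1>\gamma_2>\gamma_3$ be the largest three. Their $f$-values lie in $[1,2]$, so strong concavity gives
$$1\ge\frac{n'}4(\gamma_1-\gamma_2)(\gamma_2-\gamma_3)\ge\frac{n'\gamma_2^2}8.$$
Taylor's theorem gives $f'(0)\gamma-n'\gamma^2\le f(\gamma)\le f'(0)\gamma$. Every borderline $\gamma\le\gamma_2$ therefore satisfies $1\le f'(0)\gamma\le10$. At most four separated values do so.

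(b) Let $G$ be the $C^1$ function that vanishes below $4$, has $G''=1$ on $(4,5)$, and is affine above $5$. Then $G(z)\ge(z-5)_+$. Each step multiplies $\Lambda$ by a factor in $[6/7,8/7]$. If $\gamma$ is not borderline, the step stays in a region where $G$ is affine, so the expected increment of $G(\Lambda)$ is zero. Otherwise that increment is at most $C\gamma^2I_t$. Sum over $t$.

(c) We have $(\min(z,5)-1)^2\le10\varphi(z-1)$. Also,
$$\mathbb E\varphi(\Lambda_T-1)=-\mathbb E\ln\Lambda_T=\mathbb E\sum_t\varphi(\gamma\xi_t)\le2\gamma^2\,\mathbb En.\qquad∎$$

In the remaining lower bounds, $b_x=1/2$ and $a_x=(1+\varepsilon_x)/2$. We call $\varepsilon_x\in[0,1]$ the *bias* and write outputs as $Y\in\{-1,1\}$. Then
$$\varepsilon_x^2/8\le s_x\le\varepsilon_x^2,\qquad\mathrm{KL}(a_x\|b_x)\le\varepsilon_x^2.\tag{9}$$

## E LOWER BOUND IN THEOREM 4.1

**Step 1: The random profile.** Put $u=\sqrt q$ and $H=\lfloor\frac18\log_2(1/q)\rfloor$, so that $4^H\le q^{-1/4}$. Independently give each position bias $2^{-\ell}$ with probability $\eta_\ell=u4^\ell$, for $3\le\ell\le H$, and bias zero otherwise. Then $\sum_\ell\eta_\ell\le1/2$, and the mean bias $\bar\varepsilon$ satisfies $\bar\varepsilon^2\le4u^24^H\le4u$.

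We have $\mathbb ES=\Theta(Nu\lambda)$ and $\operatorname{Var}S\le\mathbb ES$. Every nonzero strength is at least $q^{1/4}/8$. By Chebyshev's inequality and Lemma B.1, with probability at least $0.99$,
$$T^\star\le C/(u\lambda).\tag{10}$$
We show that every policy with $uT\le1$ has $\operatorname{avg}\mathrm{KL}(P_0\|P_i)\le CuT$. By (6), a policy with budget $\lfloor c/u\rfloor$ then fails on some profile satisfying (10). This proves that the price is $\Omega(\lambda)$.

**Step 2: Factoring the likelihood ratio.** A position is *touched* once a document of $R'$ occupies it. Let $\mathcal D$ consist of the run and the biases of all touched positions. Adding these biases can only increase the divergence. Under $P_0$, at every time, the biases of untouched positions remain independent with their prior law.

Fix $i$. Let $n_x$ count its visits to $x$. Let $\Lambda_x^\ell=\prod(1+2^{-\ell}Y)$ and $\Lambda_x=\prod(1+\varepsilon_xY)$, with products over those visits. The likelihood ratio on $\mathcal D$ is
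$$\prod_x(1+U_x),\qquad U_x=\mathbb E_0[\Lambda_x-1\mid\mathcal D].$$
Put $V_x=\mathbb E_0[\min(\Lambda_x,5)-1\mid\mathcal D]$. Since $\mathbb E_0U_x=0$, inequality (8) gives
$$\mathrm{KL}(P_0\|P_i)\le\mathbb E_0\sum_x\varphi(U_x)\le\mathbb E_0\sum_x\varphi(V_x)+\mathbb E_0\sum_x(\Lambda_x-5)_+.\tag{11}$$

**Step 3: Touched positions.** Define $\Gamma_i=\mathbb E_0\sum_{x\text{ touched}}\varepsilon_xn_x$. At most $kT$ positions are touched, and each has a fresh bias when first touched. Each position is visited at most $T$ times in total. Thus
$$\operatorname{avg}\Gamma_i\le\frac{kT^2\bar\varepsilon}{N-k+1}\le2qT^2\le2uT.$$
At a touched position, $\varphi(V_x)\le5|\ln\Lambda_x|\le10\varepsilon_xn_x$. These positions contribute at most $10\Gamma_i$ to the sum of $\varphi(V_x)$ in (11).

**Step 4: Untouched positions.** Here $V_x=\sum_\ell\eta_\ell(\min(\Lambda_x^\ell,5)-1)\ge-1/2$. By (8), Minkowski's inequality and Lemma D.1(c), their contribution is at most
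$$C\Big(\sum_\ell\eta_\ell2^{-\ell}\Big)^2\,\mathbb E_0\sum_xn_x\le C\bar\varepsilon^2T\le CuT.$$

**Step 5: Large likelihood ratios.** Apply Lemma D.1(b) conditionally on the biases. With $x_t=\sigma_t(i)$, the last term of (11) is at most
$$C\,\mathbb E_0\sum_t\varepsilon_{x_t}^2\,\mathbf 1\{\varepsilon_{x_t}\text{ is borderline for }(i,x_t)\text{ at }t\}.$$
Queries at already touched positions contribute at most $C\Gamma_i$. At any other query, the bias has its prior law given the past. By Lemma D.1(a), the summand then has conditional mean
$$\sum_\ell\eta_\ell4^{-\ell}\,\mathbf 1\{2^{-\ell}\text{ is borderline}\}\le5u.$$
Combining Steps 3–5 gives $\operatorname{avg}\mathrm{KL}(P_0\|P_i)\le CuT$. ∎

## F PROOF OF THEOREM 4.3

Write $R=\{\theta\}$. By Fano's inequality, the success probability is at most $(I+\ln2)/\lambda$, where $I$ is the mutual information between $\theta$ and the run. If all biases equal $\varepsilon$, then $I\le T\varepsilon^2$ by (9).

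The profile with all biases $1$ has strengths above $1/4$, so it meets every specification. The policy must solve it, which forces $T\ge\lambda/2$.

**Step 1: Reading the widths off the policy.** Let $h$ be the least integer with $4^h\lambda\ge400T$. Then $h\ge4$ and $4^h\lambda\le1600T$. Put $\varepsilon^{(\ell)}=\min(1,2^{2-\ell})$. This bias has strength at least $4^{-\ell}$. Put $\varepsilon_*=\varepsilon^{(h+1)}\le1/8$.

Let $Q_0$ be the joint law of $\theta$ and the run when every bias is $\varepsilon_*$. Here $I\le\lambda/100$, so the success probability is at most $0.15$.

Let $\Lambda_x^\ell$ be the likelihood ratio of bias $\varepsilon^{(\ell)}$ to bias $\varepsilon_*$ on the samples of $(\theta,x)$. Its factors are $1+\gamma_\ell\xi$, where
$$\gamma_\ell=\varepsilon^{(\ell)}-\varepsilon_*,\qquad\xi=Y/(1+\varepsilon_*Y).$$
For $5\le\ell\le h$, Lemma D.1 applies under $Q_0$, and the $\gamma_\ell$ are separated by factors of at least two.

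For these $\ell$, let $T_\ell$ be the $Q_0$-expected number of queries at which $\gamma_\ell$ is borderline for $(\theta,\sigma_t(\theta))$. For $\ell\le4$, put $T_\ell=T$. Lemma D.1(a) gives $\sum_\ell T_\ell\le9T$.

For a large absolute constant $K$, define
$$w_\ell=4^{-\ell}T_\ell+2^{-\ell}\sqrt T,\qquad D_\ell=\lceil Kw_\ell\rceil+60.$$
These widths depend only on the policy. They satisfy
$$\sum_{\ell\le h}4^\ell D_\ell=O(T+2^h\sqrt T+4^h)=O(T).$$

**Step 2: A random profile meeting the specification.** Suppose the policy guarantees $m$. Put $\eta_\ell=10m_\ell/N$ for $\ell\le h$. If $\sum_\ell\eta_\ell>1/2$, then $D_\ell\ge60$ already gives $\sum_\ell D_\ell m_\ell\ge3N$.

Otherwise, independently give each position bias $\varepsilon^{(\ell)}$ with probability $\eta_\ell$, and bias $\varepsilon_*$ with the remaining probability. Call the resulting joint law $Q_1$.

The specification holds automatically for $\ell>h$. For each distinct positive value $r$ among $m_1,\dots,m_h$, consider the first level with $m_\ell=r$. By Chernoff's bound, fewer than $r$ positions receive that level's bias with probability at most $e^{-4r}$. So the profile meets $m$ with probability at least $1-\sum_{r\ge1}e^{-4r}>0.98$.

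The success probability under $Q_1$ therefore exceeds $0.65$. Pinsker's inequality gives $\mathrm{KL}(Q_0\|Q_1)\ge1/2$.

**Step 3: Bounding the divergence.** The likelihood ratio is $\prod_x(1+U_x)$, where $U_x=\sum_\ell\eta_\ell(\Lambda_x^\ell-1)$ has mean zero under $Q_0$. Under this law,
$$\mathbb E\sum_x(\Lambda_x^\ell-5)_+\le C4^{-\ell}T_\ell,\qquad\mathbb E\sum_x(\min(\Lambda_x^\ell,5)-1)^2\le C4^{-\ell}T.$$
For $\ell\ge5$, these follow from Lemma D.1. For $\ell\le4$, use that $\Lambda_x^\ell$ has mean one and equals one when $\theta$ never visits $x$. Each summand then has mean at most $16\Pr(\theta\text{ visits }x)$, and these probabilities sum to at most $T$.

Split $U_x$ as in (11), and apply (8) and Minkowski's inequality:
$$\tfrac12\le\mathbb E\sum_x\varphi(U_x)\le C\Big(\sum_\ell\eta_\ell2^{-\ell}\sqrt T\Big)^2+C\sum_\ell\eta_\ell4^{-\ell}T_\ell.$$
Thus $\sum_\ell\eta_\ell w_\ell\ge c$. For $K\ge30/c$, this gives $\sum_\ell D_\ell m_\ell\ge3N$. Theorem 4.2 supplies the required SIEVE. ∎

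## G PROOF OF THEOREM 5.1

The adaptive column follows from the definition of price and Theorem 4.1.

**Calibrated and non-adaptive.** Use fresh uniform shuffles and maximum likelihood. For a given distractor, the square root of its likelihood ratio against the relevant document has mean at most $(1-S/N)^T$. The error probability is therefore at most $Ne^{-TS/N}$. By Lemma B.1, the price is $O(\lambda)$.

Conversely, when all $b_x=1/2$, (9) bounds the mutual information of any non-adaptive design by $8TS/N$. Fano's inequality forces $T\ge c\lambda N/S$. A profile with one informative position has $T^\star\le CN/S$, so the price is $\Omega(\lambda)$.

**Uncalibrated and non-adaptive: upper bound.** Run SIEVE with the widths (7), omitting the halving stages. This is non-adaptive and costs $O(\lambda^2/u)$. Appendix A applies with every edge retained.

For $k=1$, condition (3) holds whenever $S\ge Nu$. The moderate case was shown in Appendix C. If a strong position exists, the level with $uN^3/4\le4^{-\ell}<uN^3$ has $D_\ell\ge3N$ and $m_\ell\ge1$. The price is therefore $O(\lambda^2)$.

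**Uncalibrated and non-adaptive: lower bound.** Take $u,H,\eta_\ell$ from Appendix E, with $q=1/N$. For each $3\le\ell\le H$, consider a separate prior: each position independently has bias $2^{-\ell}$ with probability $\eta_\ell\le N^{-1/4}$, and bias zero otherwise. Under each prior, Chebyshev's inequality and Lemma B.1 give $T^\star\le C/u$ with probability at least $0.99$.

Condition on the design, and let $n_x$ count the visits of document $i$ to $x$. Under prior $\ell$, position $x$ contributes
$$-\mathbb E_0\ln\big(1+\eta_\ell(\Lambda_x^\ell-1)\big)\le\min\Big\{\eta_\ell^2\big((1+4^{-\ell})^{n_x}-1\big),\ 2\eta_\ell\Big\}\tag{12}$$
to the divergence. The first bound uses (8), and the second uses $\Lambda_x^\ell\ge0$.

If $n_x4^{-\ell}\le\lambda/8$, the first bound is at most $\eta_\ell^2n_x4^{-\ell}N^{1/8}$. Such positions contribute at most $uTN^{-1/8}$ in total.

For the other positions, sum the second bound over levels:
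$$\sum_x\ \sum_{\ell:\,4^\ell<8n_x/\lambda}2u4^\ell\le CuT/\lambda.$$
There are $\Theta(\lambda)$ levels. Averaging over designs and documents, some prior therefore has $\operatorname{avg}\mathrm{KL}\le CuT/\lambda^2$. By (6), a policy with budget $\lfloor c\lambda^2/u\rfloor$ fails on some profile with $T^\star\le C/u$. The price is $\Omega(\lambda^2)$.

**Fresh uniform shuffles.** Use the prior with $\ell=3$. Now $n_x\sim\mathrm{Bin}(T,1/N)$, and (12) gives
$$\operatorname{avg}\mathrm{KL}\le N\eta_3^2\big(e^{T/(64N)}-1\big)=4096\big(e^{T/(64N)}-1\big).$$
By (6), success requires $T\ge cN$, whereas $T^\star\le C\sqrt N$ with probability at least $0.99$. ∎

## H LIMITATIONS

**Constants.** The bounds are tight up to absolute constants, which we have not optimized. We report no experiments and make no claim about speedups at current context sizes.

**Model.** We retain binary relevance, stationary rates and independent outputs. The query bounds for the uncalibrated algorithms use only each output's conditional mean, so they also hold under arbitrary correlation within a query. The comparison with $T^\star$ uses independence.

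**Scope.** For $k>1$, success means constant expected recall at $k$. We do not determine the price for exact recovery of $R$. Theorems 4.3 and 5.1 concern one relevant document.
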